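# An Extragradient Scheme with Optimal-Order Residual Decay from Every Iterate and Strong Convergence for Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable monotone variational inequalities in Hilbert spaces, with a known Lipschitz bound $L$. For each $\eta\in(0,1]$ we construct an explicit projection method with the following properties. Let $u^0,u^1,\dots$ be all the points at which it evaluates the operator. For all $m<n$ and every solution $z$, we have $\|u^n-z\|\le(1+\eta)\|u^m-z\|$, and the residual at $u^n$ is at most $C_\eta L\|u^m-z\|/(n-m)$. Moreover, the residual is $o(1/n)$ and the sequence converges strongly to a solution. The constant $C_\eta$ is large but depends only on $\eta$. We also show that no deterministic convergent method achieves $\eta=0$, and that no linear method with prescribed coefficients satisfies such a residual bound.

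## 1. Introduction

Consider a nonempty closed convex set $S$ in a real Hilbert space $H$ and a monotone, $L$-Lipschitz operator $f:H\to H$. The associated variational inequality asks for
$$z\in S\quad\text{such that}\quad\langle f(z),x-z\rangle\ge0\quad\forall x\in S.\tag{1}$$
Its solution set is written $\mathrm{Sol}(S,f)$. We measure the accuracy of $u\in S$ by
$$\mathrm{Res}(u)=\operatorname{dist}\big(0,f(u)+N_S(u)\big),$$
where $N_S$ is the normal cone. This also controls the gap, since $\langle f(u),u-x\rangle\le\mathrm{Res}(u)\|u-x\|$ for $x\in S$.

The basic method for (1) is Korpelevich's extragradient iteration [1],
$$y^k=P_S(u^k-\gamma f(u^k)),\qquad u^{k+1}=P_S(u^k-\gamma f(y^k)).$$
Censor et al. [2] replaced its second projection by a projection onto a half-space, and Dong et al. [3] added a contraction step length. For fixed $\gamma L<1$, the extragradient iterates satisfy
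$$\|u^n-z\|\le\|u^m-z\|,\qquad \mathrm{Res}(u^n)\le\frac{CL\|u^m-z\|}{\sqrt{n-m}}\tag{2}$$
for every solution $z$ and **all** $m<n$ [4]. So progress is never lost, and an error bound immediately gives linear convergence. However, the square root is sharp for this method [5], and its standard convergence theorem gives only weak convergence.

To obtain strong convergence, Wu et al. [6] combined the step $v^k\mapsto t^k$ of [3] with
$$v^k=u^k+\rho^k(u^k-u^{k-1}),\quad 0\le\rho^k\le\min\Big\{\rho,\frac{\varepsilon^k}{\|u^k-u^{k-1}\|}\Big\},\quad u^{k+1}=(1-\theta^k-\lambda^k)v^k+\lambda^kt^k,\tag{3}$$
where $\sum\theta^k=\infty$. This anchoring destroys (2). For example, let $S=H=\mathbb R$ and $f(u)=u-z$ with $z\ne0$, and use step sizes below $1$. Then $|t^k-z|\le|v^k-z|$, so $\theta^k|z|\le|u^{k+1}-z|+2|v^k-z|$. The errors of an infinite run are therefore not even summable.

Several faster methods are now known.

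- Halpern anchoring [7] gives $\mathrm{Res}(u^n)=O(L\|u^0-z\|/n)$ [8, 9], which is the optimal worst-case order [8]. Adaptive anchoring weights are studied in [10, 11], with strong convergence for nonexpansive maps in [11]. These estimates refer to the initial point.
- Fast optimistic methods give $o(1/n)$ residuals with weak convergence [12, 13].
- Restarts give fast rates under error bounds or uniform monotonicity [14–16]; see also [17]. Their estimates refer to the restart points.

We ask whether acceleration and strong convergence really require giving up the form of (2). They do not. For any $\eta\in(0,1]$, our method converges strongly and satisfies, for all $m<n$ and all solutions $z$,
$$\|u^n-z\|\le(1+\eta)\|u^m-z\|,\qquad\mathrm{Res}(u^n)\le\frac{C_\eta L\|u^m-z\|}{n-m},$$
$$\sum_{n>m}(n-m)\,\mathrm{Res}(u^n)^2\le C_\eta^2L^2\|u^m-z\|^2.$$
The last estimate strengthens the classical Fejér summability estimate by the weight $n-m$. Here $\{u^n\}$ lists **every** point at which $f$ is evaluated. This requirement matters, because an ordinary restart scheme could meet the first two bounds by reporting its last restart point while computing elsewhere.

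To our knowledge, the bound of order $1/(n-m)$ between arbitrary evaluation points is new even for $S=H=\mathbb R^d$. We also know of no earlier explicit method for (1) that combines an $o(1/n)$ residual with strong convergence.

The main idea is to move the safeguard in (3) from the inertial term to the anchor. The pull toward the anchor then has constant length, as in Ekeland's perturbation [18]. We show that the iterates must move away from the anchor at a definite speed until the residual drops. They cannot do so for long after coming close to a solution. Strong convergence comes from a second, weaker pull toward older anchors, in place of the outer approximations of [19].

The method needs a known Lipschitz bound and at most two exact projections onto $S$ per evaluation. Its limit need not be the minimum-norm solution, and we have not optimized the constants.

Section 2 collects the tools. Section 3 presents the algorithm, proves the estimates, and shows that coefficients fixed in advance cannot achieve them.

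## 2. Preliminaries

**Definition 1.** An operator $F:H\to H$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is *$\sigma$-Lipschitz* if $\|F(x)-F(y)\|\le\sigma\|x-y\|$ for all $x,y$.

We write $t_+=\max\{t,0\}$. The metric projection satisfies
$$x=P_S(v)\iff x\in S,\ v-x\in N_S(x),$$
$$\|P_S(v)-P_S(v')\|^2\le\langle P_S(v)-P_S(v'),v-v'\rangle.\tag{4}$$

Let $F=\gamma f$ with $\gamma>0$, let $\sigma=\gamma L$, and put
$$r(u)=\|u-P_S(u-F(u))\|.$$
The function $r$ is continuous and vanishes exactly on $\mathrm{Sol}(S,f)$. Since $P_S$ is nonexpansive,
$$r(u)\le(2+\sigma)\|u-z\|\quad(z\in\mathrm{Sol}(S,f)),\qquad r(u)\le\|F(u)+w\|\quad(u\in S,\ w\in N_S(u)).\tag{5}$$

Part (a) of the next lemma is the usual extragradient estimate. Part (b) is a form of the residual monotonicity of [4]; for the short argument by cyclic monotonicity, see [20]. We include both proofs.

**Lemma 1.** *Assume $\sigma^2\le1/2$. For $x,v\in H$, set*
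$$y=P_S(v-F(x)),\qquad x^+=P_S(v-F(y)),\qquad\xi=F(x^+)-F(y).$$
*Then $\|y-x^+\|\le\sigma\|x-y\|$, and the following hold.*

*(a) For $z\in\mathrm{Sol}(S,f)$,*
$$\|x^+-z\|^2\le\|v-z\|^2-\|v-y\|^2+\sigma^2\|x-y\|^2.$$

*(b) If $x\in S$, $w\in N_S(x)$ and $A=F(x)+w+x-v$, then*
$$\|x-y\|\le\|A\|,\qquad\|x-x^++\xi\|^2+\|\xi\|^2\le\|A\|^2.$$

*Proof.* The first assertion follows from nonexpansiveness of $P_S$. Put
$$\tilde w=v-F(x)-y\in N_S(y),\qquad w^+=v-F(y)-x^+\in N_S(x^+).$$

(a) Use $\langle w^+,z-x^+\rangle\le0$ and $\langle F(y),y-z\rangle\ge0$, and then $\langle\tilde w,x^+-y\rangle\le0$. This gives
$$\begin{aligned}\|x^+-z\|^2&\le\|v-z\|^2-\|v-x^+\|^2+2\langle F(y),y-x^+\rangle\\&\le\|v-z\|^2-\|v-y\|^2-\|y-x^+\|^2+2\langle F(x)-F(y),x^+-y\rangle.\end{aligned}$$
Young's inequality yields (a).

(b) Since $x=P_S(x+w)$, we have $\|x-y\|\le\|A\|$. Let $p=x-y$, $d=x-x^+$ and $A^+=F(x^+)+w^++x-v=d+\xi$. The four numbers
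$$\langle F(x)-F(x^+),d\rangle,\quad-\langle w^+,d\rangle,\quad\langle w,p\rangle,\quad\langle\tilde w,d-p\rangle$$
are nonnegative. Adding them gives $\langle A^+,d\rangle\le\langle p,d-p\rangle+\langle A,p\rangle$. Expanding the inner products and using $2\langle A,p\rangle\le\|A\|^2+\|p\|^2$, we obtain
$$\|A^+\|^2\le\|A\|^2-\|d-p\|^2+\|\xi\|^2.$$
Finally, $2\|\xi\|^2\le\|d-p\|^2$. □

**Lemma 2** (Bernstein's inequality; see [21]). *A complex trigonometric polynomial $T$ of degree at most $n$ satisfies $\max|T'|\le n\max|T|$. An algebraic polynomial $Q$ of degree at most $n$ satisfies $\max_{|w|\le1}|Q'(w)|\le n\max_{|w|=1}|Q(w)|$.*

## 3. Main Result

Our standing assumptions are:

- **(C1)** $\mathrm{Sol}(S,f)\ne\emptyset$.
- **(C2)** $f$ is monotone on $H$.
- **(C3)** $f$ is $L$-Lipschitz on $H$, and $L>0$ is known.

Fix $\eta\in(0,1]$ and set
$$c=\frac{\eta}{500},\qquad\beta=1-\frac c8,\qquad\sigma=c^2,\qquad\gamma=\frac{\sigma}{L},\qquad F=\gamma f.$$
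Fix also integers $0\le J_0\le J_1\le\cdots$. The method runs in stages. During stage $i$ it stores $J_i$ balls, indexed by $1\le j\le J_i$, with centres $b_j$ and radii $R_j$. The balls are needed only for strong convergence.

---

**Algorithm 1: Extragradient algorithm with a normalized anchor.**

**Initialization.** Take any $a_0\in H$ and set $i=0$.

**Step 1.** Set $a=a_i$ and $\rho=\rho_i=r(a_i)$. Stop if $\rho=0$. Create each ball $j\le J_i$ that does not yet exist, with $b_j=a$ and $R_j=2^{-j}$. Set $x^0=a$ and $k=0$.

**Step 2.** Let $k_j$ be the first index $l\le k$ of this stage with $\|x^l-b_j\|>R_j$, if there is one. Call ball $j$ *active* if $k_j$ exists and $(k-k_j+1)\rho\le2^{-j}$. Compute
$$\theta^k=c\min\Big\{1,\frac{\rho}{\|x^k-a\|}\Big\},\qquad g^k=\frac{c\rho}{64}\sum_{j\text{ active}}(a-b_j),\qquad v^k=(1-\theta^k)x^k+\theta^ka-g^k,$$
where $\theta^k=c$ if $x^k=a$.

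**Step 3.** Compute $y^k=P_S(v^k-F(x^k))$. If $r(y^k)\le\beta\rho$, set $a_{i+1}=y^k$ and go to Step 4.

Otherwise compute $x^{k+1}=P_S(v^k-F(y^k))$. If $r(x^{k+1})\le\beta\rho$, set $a_{i+1}=x^{k+1}$ and go to Step 4.

Otherwise increase $k$ by one and go to Step 2.

**Step 4.** Set $N_i=k+1$. For each ball, put $T_{ij}=N_i-k_j$ if $k_j$ exists and $T_{ij}=0$ otherwise, and increase $R_j$ by $(T_{ij}+2)\rho$. If now $R_j\ge2^{1-j}$, *renew* the ball by setting $b_j=a_{i+1}$ and $R_j=2^{-j}$. Increase $i$ by one and go to Step 1.

---

Let $u^0=a_0,u^1,u^2,\dots$ be the points at which $f$ is evaluated, in order. The point $a_{i+1}$ is listed once and is counted as the first point of stage $i+1$. Thus every point $u$ counted in stage $i$ has $r(u)>\beta\rho_i$, while $\rho_{i+1}\le\beta\rho_i$. If the algorithm stops, its last point is a solution, and we extend $\{u^n\}$ by repeating it.

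In the analysis, $x^{k+1}$ is defined by the formula in Step 3 even when the stage ends at $y^k$. In Lemmas 3–5 we fix $z\in\mathrm{Sol}(S,f)$ and a stage that begins with
$$\|a-b_j\|\le R_j,\qquad2^{-j}\le R_j<2^{1-j}\qquad\text{for all }j.\tag{6}$$
New and renewed balls satisfy (6), and Lemma 4(b) carries (6) to the next stage. By induction it therefore holds at every stage.

Each ball is active on an interval of steps, and none is active at step $0$. Hence
$$g^0=0,\qquad\|g^k\|\le\frac{c\rho}{32},\qquad\sum_k\|g^{k+1}-g^k\|\le\frac{c\rho}{16},\qquad\|x^k-v^k\|\le2c\rho.\tag{7}$$

**Lemma 3.** *For every executed step $k$, the following hold.*

*(a) $\|x^k-y^k\|\le\rho$ and $\|y^k-x^{k+1}\|\le\sigma\rho$. If $k\ge1$, then $\|x^{k+1}-x^k\|\le(1-0.9c)\rho$.*

*(b) If $k\ge1$, then $\|x^k-a\|\ge\|x^{k-1}-a\|+\rho/2$.*

*(c) $\gamma\,\mathrm{Res}(y^k)\le2\rho$ and $\gamma\,\mathrm{Res}(x^{k+1})\le2\rho$.*

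*(d) $\|x^{k+1}-z\|^2\le\|v^k-z\|^2-\rho^2/2$. In particular, $\|x^{k+1}-z\|\le\|x^k-z\|+2c\rho$.*

*Proof.* Let $B$ be the closed ball of radius $\rho$ about the origin. Put
$$h^k=\theta^k(x^k-a)=cP_B(x^k-a),\qquad p^k=x^k-y^k,\qquad d^k=x^k-x^{k+1},$$
$$\xi^k=F(x^{k+1})-F(y^k),\qquad w^{k+1}=v^k-F(y^k)-x^{k+1}\in N_S(x^{k+1}).$$
Then $\|d^k-p^k\|\le\sigma\|p^k\|$, $\|\xi^k\|\le\sigma^2\|p^k\|$, and
$$F(x^{k+1})+w^{k+1}=d^k+\xi^k-h^k-g^k.\tag{8}$$

(a) For $k\ge1$, let $A^k=F(x^k)+w^k+h^k+g^k$. If step $k+1$ is executed, (8) gives
$$A^{k+1}=d^k+\xi^k+\Delta^k+(g^{k+1}-g^k),\qquad\Delta^k=h^{k+1}-h^k.$$

At $k=0$ we have $h^0=0$ and $\|p^0\|=\rho$. Thus $P_B(-p^0)=-p^0$, so $\|h^1+cp^0\|\le c\sigma\rho$. It follows that
$$\|d^0+\xi^0+\Delta^0\|\le(1-c+2\sigma)\rho.$$

For $k\ge1$, inequality (4) for $P_B$ gives $\langle d^k,\Delta^k\rangle\le-\|\Delta^k\|^2/c\le-\|\Delta^k\|^2$. By Lemma 1(b),
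$$\|d^k+\xi^k+\Delta^k\|^2\le\|d^k+\xi^k\|^2-\|\Delta^k\|^2+2\langle\xi^k,\Delta^k\rangle\le\|d^k+\xi^k\|^2+\|\xi^k\|^2\le\|A^k\|^2.$$

Together with (7), these estimates show that $\|A^k\|\le(1-c+2\sigma+c/16)\rho$ for $k\ge1$. Since $\|p^k\|\le\|A^k\|$ and $\|d^k\|\le(1+\sigma)\|p^k\|$, part (a) follows.

(b) First, $\|x^1-a\|\ge(1-\sigma)\rho$. Now let $k\ge1$ and suppose that step $k+1$ is executed, so that $r(x^{k+1})>\beta\rho$. By (5), (7) and (8),
$$\|d^k-h^k\|\ge(\beta-\sigma^2-c/32)\rho\ge(1-0.2c)\rho.$$
Using (a) and $\|h^k\|\le c\rho$, we get
$$-2\langle d^k,h^k\rangle\ge\big[(1-0.2c)^2-(1-0.9c)^2-c^2\big]\rho^2\ge c\rho^2.$$
The vector $h^k$ is a positive multiple of $x^k-a$. Therefore
$$\|x^{k+1}-a\|\ge\|x^k-a\|-\frac{\langle d^k,h^k\rangle}{\|h^k\|}\ge\|x^k-a\|+\frac\rho2.$$

(c) The bound for $x^{k+1}$ follows from (8). The set $F(y^k)+N_S(y^k)$ contains $v^k-y^k+F(y^k)-F(x^k)$, whose norm is at most $(1+2c+\sigma)\rho$.

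(d) Nonexpansiveness gives $\|p^k\|\ge r(x^k)-\|x^k-v^k\|$. Hence $\|v^k-y^k\|\ge(\beta-4c)\rho$. Since $(\beta-4c)^2-\sigma^2\ge1/2$, Lemma 1(a) gives the claim. □

**Lemma 4.** *The stage has a finite number $N$ of steps, and the following hold.*

*(a) Let $u\in\{x^k,y^k\}$ be a point counted in this stage, and put $\varepsilon=\|u-z\|$. Then*
$$\rho\le3\varepsilon,\qquad(N-k)\rho\le20\varepsilon.$$
*All later points of the stage, as well as $x^N$ and $a_{i+1}$, lie within $(1+41c)\varepsilon$ of $z$.*

*(b) All points of the stage, as well as $a_{i+1}$, lie within $R_j+(T_{ij}+2)\rho$ of $b_j$. Here $b_j$ and $R_j$ are the values before Step 4.*

*Proof.* (a) Since $\beta\rho<r(u)\le(2+\sigma)\varepsilon$, we have $\rho\le3\varepsilon$. Hence $\|x^k-z\|\le4\varepsilon$. For any executed step $l\ge k$, Lemma 3(b) and (d) give
$$\frac{(l-k)\rho}{2}\le\|x^l-x^k\|\le\|x^l-z\|+\|x^k-z\|\le8\varepsilon+2c(l-k)\rho.$$
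Thus $(l-k)\rho\le17\varepsilon$. Taking $u=a$ shows that the stage is finite. Taking $l=N-1$ gives $(N-k)\rho\le20\varepsilon$.

By Lemma 3(a) and (d), each of the later points has distance at most
$$\varepsilon+2\sigma\rho+2c(N-k)\rho\le(1+41c)\varepsilon$$
from $z$.

(b) We have $N-T_{ij}\ge1$, and the points $x^l$ with $l<N-T_{ij}$ lie in ball $j$. By Lemma 3(a), every other point in question is within $(T_{ij}+1+\sigma)\rho$ of one of them. □

From now on, write
$$\lambda_i=N_i\rho_i,\qquad D_i=\|a_i-z\|,$$
and let $b_{ij}$ be the centre of ball $j$ during stage $i$. Lemma 4 gives $\rho_i\le3D_i$ and $\lambda_i\le20D_i$.

**Lemma 5.** *There are numbers $\mu_{ij}$ such that*
$$D_{i+1}^2\le D_i^2-\frac c{24}\lambda_i^2+3c^2\rho_iD_i-2\sum_j\mu_{ij}\langle a_i-b_{ij},a_i-z\rangle\tag{9}$$
*and*
$$0\le\mu_{ij}\le\frac c{64}\min\{T_{ij}\rho_i,2^{-j}\},\qquad\mu_{ij}\ge\frac c{128}T_{ij}\rho_i\quad\text{if }\lambda_i\le2^{-j}.\tag{10}$$

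*Proof.* Put $X_k=\|x^k-z\|^2-\|a-z\|^2$ and $\ell_k=\|x^k-a\|$. Expanding the definition of $v^k$ gives
$$\|v^k-z\|^2-\|a-z\|^2\le(1-\theta^k)X_k-2\langle g^k,a-z\rangle-(1-\theta^k)\ell_k\big(\theta^k\ell_k-2\|g^k\|\big)+\|g^k\|^2.$$
For $1\le k<N$, Lemma 3(b) gives $\ell_k\ge k\rho/2$, so $\theta^k\ell_k\ge c\rho/2$. By (7),
$$(1-\theta^k)\ell_k\big(\theta^k\ell_k-2\|g^k\|\big)\ge\frac c8k\rho^2.$$
This also holds for $k=0$. Lemma 3(d) now yields
$$X_{k+1}\le(1-\theta^k)X_k-2\langle g^k,a-z\rangle-\frac c8(k+1)\rho^2.$$

Let $\pi_k=\prod_{l=k+1}^{N-1}(1-\theta^l)$. For $1\le l<N$ we have $\theta^l\le2c/l\le1/(l+1)$, and therefore $(k+1)/N\le\pi_k\le1$. Unrolling the recursion from $X_0=0$, we obtain
$$X_N\le-2\sum_{k<N}\pi_k\langle g^k,a-z\rangle-\frac c{24}N^2\rho^2.$$

Define $\mu_{ij}$ as $c\rho/64$ times the sum of $\pi_k$ over the steps at which ball $j$ is active. Since $\|a_{i+1}-x^N\|\le\sigma\rho$ and $\|x^N-z\|\le1.1D_i$, we have
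$$D_{i+1}^2\le\|x^N-z\|^2+3\sigma\rho D_i.$$
This proves (9).

The upper bound in (10) follows by counting the active steps. If $\lambda_i\le2^{-j}$, the active steps are exactly the last $T_{ij}$ steps, and their weights $\pi_k$ sum to at least $T_{ij}/2$. □

**Theorem 1.** *Assume (C1)–(C3). Let $\{u^n\}$ be the sequence of all evaluation points of Algorithm 1, and put $C_\eta=67c^{-3}$. For every $z\in\mathrm{Sol}(S,f)$ and all $0\le m<n$,*
$$\|u^n-z\|\le(1+\eta)\|u^m-z\|,\tag{11}$$
$$\mathrm{Res}(u^n)\le\frac{C_\eta L\|u^m-z\|}{n-m},\tag{12}$$
$$\sum_{l>m}(l-m)\,\mathrm{Res}(u^l)^2\le C_\eta^2L^2\|u^m-z\|^2.\tag{13}$$
*Moreover, $n\,\mathrm{Res}(u^n)\to0$. If $J_i\to\infty$, however slowly, then $\{u^n\}$ converges strongly to a point of $\mathrm{Sol}(S,f)$.*

*Proof.* The argument has four parts.

**Claim 1.** For anchors $a_p$ and $a_q$ with $p<q$,
$$D_q^2+\frac c{24}\sum_{i=p}^{q-1}\lambda_i^2\le(1+100c)D_p^2.\tag{14}$$
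Furthermore,
$$\sum_i\sum_j\mu_{ij}\|a_i-b_{ij}\|^2<\infty.\tag{15}$$

A *life* of ball $j$ is the block of stages from its creation or a renewal up to its next renewal, if any. During a life that begins at stage $l$, the centre is $a_l$. Call the life *old* if $l<p$ and *young* otherwise.

For a ball in an old life, (6) and (10) give
$$-2\mu_{ij}\langle a_i-b_{ij},a_i-z\rangle\le\frac c{16}2^{-j}T_{ij}\rho_iD_i.$$
For a ball in a young life, we use the identity
$$-2\langle a_i-b_{ij},a_i-z\rangle=\|b_{ij}-z\|^2-D_i^2-\|a_i-b_{ij}\|^2.$$
Thus, for $p\le i<q$, inequality (9) implies
$$D_{i+1}^2+\frac c{24}\lambda_i^2+\sum_{j\text{ young}}\mu_{ij}\|a_i-b_{ij}\|^2\le D_i^2+\alpha_i,\tag{16}$$
where
$$\alpha_i=3c^2\rho_iD_i+\frac c{16}\sum_{j\text{ old}}2^{-j}T_{ij}\rho_iD_i+\sum_{j\text{ young}}\mu_{ij}\big(\|b_{ij}-z\|^2-D_i^2\big)_+.$$
Put $\Lambda=D_p^2+\sum_{i=p}^{q-1}\alpha_i$. Since $(D_{i+1}^2-D_i^2)_+\le\alpha_i$,
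$$\max_{p\le i\le q}D_i^2\le\Lambda,\qquad\sum_{i=p}^{q-1}(D_i^2-D_{i+1}^2)_+\le\Lambda.\tag{17}$$
We estimate the three contributions to $\sum\alpha_i$ separately.

*The first term.* We have $\sum_{i\ge p}\rho_i\le8\rho_p/c\le24\sqrt\Lambda/c$. So this term contributes at most $72c\Lambda$.

*Old lives.* Each ball has at most one old life that meets the stages $p,\dots,q-1$. Let $i^*$ be the last of these stages in that life with $T_{i^*j}>0$. If there is none, the life contributes nothing.

Let $R$ be the radius at stage $p$. The radius at stage $i^*$ is at least $R+\sum_{p\le i<i^*}T_{ij}\rho_i$, and some point $x^k$ of stage $i^*$ lies outside the ball. Since $a_p$ is within $R$ of the centre, Lemma 4(a) gives
$$\sum_{p\le i<i^*}T_{ij}\rho_i\le\|x^k-a_p\|\le3\sqrt\Lambda.$$
Also $T_{i^*j}\rho_{i^*}\le\lambda_{i^*}\le20\sqrt\Lambda$. After summing over $j$, the old lives contribute at most $\frac{23}{16}c\Lambda$.

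*Young lives.* Consider a young life of ball $j$ that begins at stage $l$, and let $l'$ be its last stage below $q$. No renewal occurs at the end of the stages $l,\dots,l'-1$, so $\sum_{l\le i<l'}T_{ij}\rho_i<2^{-j}$. By (10),
$$\sum_{i=l}^{l'}\mu_{ij}\le\frac c{32}2^{-j}.$$
For $l\le i\le l'$,
$$\big(\|b_{ij}-z\|^2-D_i^2\big)_+=(D_l^2-D_i^2)_+\le\sum_{s=l}^{l'-1}(D_s^2-D_{s+1}^2)_+.$$
Different lives of one ball are disjoint. By (17), the young lives contribute at most $c\Lambda/32$ in total.

It follows that $\Lambda\le D_p^2+74c\Lambda$. Since $c\le1/500$, we get $\Lambda\le(1+100c)D_p^2$. Summing (16) proves (14). For $p=0$ every life is young, which proves (15).

**Claim 2.** Inequality (11) holds.

If the algorithm has stopped at $u^m$, then (11)–(13) are trivial. Otherwise, let $u^m$ be counted in stage $p$ and put $\varepsilon=\|u^m-z\|$.

Lemma 4(a) covers the rest of stage $p$ and gives $D_{p+1}\le(1+41c)\varepsilon$. For any later point, (14) and a second use of Lemma 4(a) give
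$$\|u^n-z\|\le(1+41c)^2(1+100c)^{1/2}\varepsilon\le e^{132c}\varepsilon\le(1+\eta)\varepsilon.$$

**Claim 3.** Inequalities (12) and (13) hold, and $n\,\mathrm{Res}(u^n)\to0$.

Keep the notation of Claim 2, with $u^m\in\{x^k,y^k\}$. Put $\bar\lambda_p=(N_p-k)\rho_p$, and $\bar\lambda_i=\lambda_i$ for $i>p$. By Lemma 4(a) and (14),
$$\sum_{i\ge p}\bar\lambda_i^2\le400\varepsilon^2+\frac{29}c(1+41c)^2\varepsilon^2\le\frac{35}c\varepsilon^2.\tag{18}$$

Stage $i$ contains at most $2\bar\lambda_i/\rho_i$ points $u^n$ with $n\ge m$. For any such point, counting and Lemma 3(c) give
$$n+1-m\le\sum_{l=p}^i\frac{2\bar\lambda_l}{\rho_l},\qquad\gamma\,\mathrm{Res}(u^{n+1})\le2\rho_i.$$
Since $\rho_i\le\beta^{i-l}\rho_l$, we conclude that
$$\gamma(n+1-m)\,\mathrm{Res}(u^{n+1})\le4\sum_{l=p}^i\beta^{i-l}\bar\lambda_l.\tag{19}$$
By the Cauchy–Schwarz inequality and (18), the right side is at most $4\sqrt{8/c}\,\sqrt{35/c}\;\varepsilon\le67\varepsilon/c$. As $\gamma=c^2/L$, this is (12).

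Next multiply (19) by $\gamma\,\mathrm{Res}(u^{n+1})\le2\rho_i$ and sum over $n\ge m$. This gives
$$\gamma^2\sum_{n>m}(n-m)\,\mathrm{Res}(u^n)^2\le16\sum_{p\le l\le i}\beta^{i-l}\bar\lambda_i\bar\lambda_l\le\frac{16}{1-\beta}\sum_{i\ge p}\bar\lambda_i^2\le\frac{4480}{c^2}\varepsilon^2,$$
which proves (13).

If there are infinitely many stages, then $\lambda_i\to0$ by (14). So the right side of (19), with $m=0$, tends to zero. If there are finitely many, the residual is eventually zero.

**Claim 4.** If $J_i\to\infty$, then $\{u^n\}$ converges strongly to a solution.

We may assume that there are infinitely many stages. Fix $j$. For all large $i$, ball $j$ exists and $\lambda_i\le2^{-j-2}$.

Suppose $T_{ij}>0$ for such an $i$. Then some $x^k$ of stage $i$ satisfies $\|x^k-b_{ij}\|>2^{-j}$, while $\|x^k-a_i\|\le2\lambda_i$ by Lemma 3(a). Hence $\|a_i-b_{ij}\|\ge2^{-j-1}$. The lower bound in (10), together with (15), now gives $\sum_iT_{ij}\rho_i<\infty$. Since also $\sum_i\rho_i<\infty$,
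$$\sum_i(T_{ij}+2)\rho_i<\infty.$$

Each completed life of ball $j$ uses at least $2^{-j}$ of this sum. So the ball is renewed only finitely often. By Lemma 4(b), all sufficiently late points $u^n$ lie within $2^{1-j}$ of its final centre.

As $j$ is arbitrary, $\{u^n\}$ is a Cauchy sequence. Its limit $u^*$ satisfies $r(u^*)=\lim_i r(a_i)=0$, so it solves (1). □

Because Theorem 1 holds from every index $m$, the same algorithm accelerates under an error bound without knowing its parameters.

**Corollary 1.** *In Theorem 1, let $J_i\to\infty$ and let $u^*$ be the limit. Suppose that, for some $\kappa>0$ and $\nu\in(0,1]$,*
$$\operatorname{dist}(u,\mathrm{Sol}(S,f))\le\kappa\,\mathrm{Res}(u)^\nu\quad\text{for all }u\in S\text{ near }u^*.$$
*If $\nu=1$, then $\|u^n-u^*\|=O(2^{-n/M})$ with $M=\lceil2C_\eta L\kappa\rceil$. If $\nu<1$, then $\|u^n-u^*\|=O(n^{-\nu/(1-\nu)})$.*

*Proof.* Let $\delta_n=\operatorname{dist}(u^n,\mathrm{Sol}(S,f))$. By (11), $\|u^n-u^*\|\le2(1+\eta)\delta_m$ for $n\ge m$. By (12), for large $m$ and $n>m$,
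$$\delta_n\le\kappa\Big(\frac{C_\eta L\delta_m}{n-m}\Big)^\nu.$$
For $\nu=1$, this gives $\delta_{m+M}\le\delta_m/2$. For $\nu<1$, put $s=\nu/(1-\nu)$ and $B_l=2^{ls}\delta_{2^l}$. Then $B_{l+1}\le2^s\kappa(C_\eta L)^\nu B_l^\nu$ for large $l$, so $\{B_l\}$ is bounded. □

Algorithm 1 chooses its coefficients from what it observes. We next show that this is necessary. For $S=H$ and $L=1$, a *linear method with prescribed coefficients* is one whose evaluation points satisfy
$$u^n=u^0-\sum_{k<n}\alpha_{nk}f(u^k),\tag{20}$$
with real numbers $\alpha_{nk}$ that do not depend on the problem. This class includes extragradient, optimistic, inertial and Halpern-type methods with fixed schedules, even if they are restarted at scheduled times. The proof below uses the logarithmic integral obstruction known from the theory of fast decreasing polynomials [22].

**Theorem 2.** *For no method of the form (20) is there a constant $C$ such that*
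$$\mathrm{Res}(u^n)\le\frac{C\|u^m-z\|}{n-m}$$
*holds for all monotone, $1$-Lipschitz linear operators on $\mathbb R^2$, all initial points, all solutions $z$ and all $m<n$.*

*Proof.* Suppose that such a constant $C\ge1$ exists. Identify $\mathbb R^2$ with $\mathbb C$, and take $f(u)=\mathrm{i}tu$ with $t\in[-1,1]$, $u^0=1$ and $z=0$. Then $u^n=q_n(t)$, where $q_n$ is a polynomial of degree at most $n$ with $q_n(0)=1$. Our assumption becomes
$$|t|\,|q_n(t)|\le\frac{C|q_m(t)|}{n-m}.\tag{21}$$

By (21) with $m=0$, the trigonometric polynomial $\sin\varphi\;q_n(\sin\varphi)$ is bounded by $C/n$. It has degree at most $n+1$ and vanishes at $0$. By Lemma 2, its modulus is at most $2C|\varphi|$. Hence $|q_n|\le K:=\pi C$ on $[-1,1]$.

For $t\ne0$, let $M=\lceil eC/|t|\rceil$. If $n\ge M$, split $[0,n]$ into $\lfloor n/M\rfloor$ integer intervals of length at least $M$. Applying (21) on each of them gives $|q_n(t)|\le e^{-\lfloor n/M\rfloor}$. If $n<M$, we use $|q_n|\le K$. In both cases, and also at $t=0$,
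$$|q_n(t)|\le eK\exp\Big(-\frac{n|t|}{eC+1}\Big).$$

The function $Q(w)=w^nq_n\big((w-w^{-1})/(2\mathrm{i})\big)$ is a polynomial of degree at most $2n$. It satisfies $Q(1)=1$ and $|Q(e^{\mathrm{i}\varphi})|=|q_n(\sin\varphi)|$. For $s=1-1/(4Kn)$, Lemma 2 gives $|Q(s)|\ge1/2$.

Let $\mathcal P_s(\varphi)=(1-s^2)/(1-2s\cos\varphi+s^2)$ be the Poisson kernel. Then
$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal P_s(\varphi)|\sin\varphi|\,d\varphi=\frac{1-s^2}{\pi s}\log\frac{1+s}{1-s}\ge\frac{\log(4Kn)}{4\pi Kn}.$$
Since $\log|Q|$ is subharmonic,
$$-\log2\le\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal P_s(\varphi)\log|Q(e^{\mathrm{i}\varphi})|\,d\varphi\le\log(eK)-\frac{\log(4Kn)}{4\pi K(eC+1)}.$$
This is false for large $n$. □

**Remark 1.** For deterministic convergent methods that access $f$ through its values, (11) requires both $\eta>0$ and a known Lipschitz bound. To see this, let $S=H=\mathbb C$, $u^0=0$ and $f(0)=1$. The first evaluation point $u\ne0$ is then the same for all such operators.

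The operators $f(x)=1\pm\mathrm{i}x$ have the solutions $\pm\mathrm{i}$, and $|u-\mathrm{i}|^2+|u+\mathrm{i}|^2>2$. So (11) with $\eta=0$ fails for one of them.

The operator $f(x)=1+Lx$ has the solution $z=-1/L$. If the method has no bound on $L$, the ratio $|u-z|/|u^0-z|$ is unbounded as $L\to\infty$.
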